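# A Sharp Smoothness Threshold for the Switching Differentiator on Periodic Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park's switching differentiator was claimed to converge for every signal with a bounded second derivative. This paper determines how far the claim holds for noise-free periodic Gaussian signals whose Fourier coefficients have size $\nu^{-H-5/2}$, $0<H<1$. These signals have a bounded second derivative but no bounded third derivative. The following holds almost surely for every switching gain above the bound on the second derivative. If $H>3/4$, the differentiator converges exponentially from all initial states once its linear gain $k$ is large. If $H<3/4$, then for every $k$ it fails to converge from some initial states, and its worst steady-state error is $k^{-3/(3-4H)+o(1)}$ as $k\to\infty$. Convergence at $H=3/4$ is left open.

## I. Introduction

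Feedback laws and observers often need the derivative of a measured signal in real time. The high-gain observer (HGO) [1] gives an approximate derivative. High-order sliding mode (HOSM) differentiators [2] and the optimal differentiators of [3] give the exact one under a derivative bound. The switching differentiator (SD) of Park [4] uses only a linear term and one integrated relay.

Theorem 1 of [4] asserts that the SD converges whenever its switching gain $L$ exceeds $\sup|\ddot a|$, where $a$ is the signal. The proof assumes that the worst $\ddot a$ is a constant times the sign of the tracking error. Such a forcing does no net work over an oscillation, whereas a forcing in phase with the derivative of the error does. The closest rigorous results concern the velocity observer of Xian et al. [5] and controllers based on the robust integral of the sign of the error (RISE) [6], [7]. They need one more derivative. For the SD with linear gain $k$, their condition reads $L>\sup|\ddot a|+\sup|\dddot a|/k$.

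In this paper, the range between two and three derivatives is studied for periodic Gaussian signals. Convergence from all initial states is shown to have its threshold at $2+3/4$ derivatives, which is a spectral roll-off of 65 dB per decade. Above the threshold, a large $k$ gives convergence although the RISE condition fails. Below it, a single signal defeats every tuning allowed in [4], from suitable initial states, and the exponent of the remaining error is found.

Three ideas are borrowed. The scaling behind the threshold is that of the heuristic pinning theory of Larkin and Ovchinnikov [8]. Building orbits of a monotone recurrence from sub- and supersolutions follows Angenent [9]. Building a supersolution from scattered favorable places in a random medium follows Dirr, Dondl and Scheutzow [10]. The undamped error equation with analytic forcing is studied in [11].

## II. Main Result

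### A. Switching Differentiator

Let $\|\cdot\|$ denote the supremum norm. The SD is
$$\dot\alpha=k(a-\alpha)+\sigma,\qquad \dot\sigma=L\,\mathrm{sgn}(a-\alpha),\tag{1}$$
where $k>0$ and $L>L^*:=\|\ddot a\|$. Solutions are understood in the sense of Filippov. With $x=a-\alpha$, $y=\dot x$ and $w=\ddot a$, system (1) is equivalent to
$$\ddot x+k\dot x+L\,\mathrm{sgn}\,x=w,\qquad e_\sigma:=\dot a-\sigma=y+kx.\tag{2}$$
For a given signal, the worst steady-state error is
$$\mathcal E(k,L)=\sup\ \limsup_{t\to\infty}|e_\sigma(t)|,$$
where the supremum is over all solutions.

Let $a_0$ be a trigonometric polynomial of period $2\pi$, and let $\gamma>0$ and $0<H<1$. Consider
$$a(t)=a_0(t)+\gamma\sum_{\nu=1}^\infty\nu^{-H-5/2}(\xi_\nu\cos\nu t+\xi'_\nu\sin\nu t),\tag{3}$$
where the $\xi_\nu,\xi'_\nu$ are independent standard Gaussian variables. By the Salem–Zygmund estimate [12], the part $w_j$ of $w$ with frequencies in $(2^j,2^{j+1}]$ almost surely satisfies
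$$\|w_j\|=O(2^{-jH}\sqrt j).\tag{4}$$
Hence $w$ is bounded and is Hölder continuous of every order below $H$. It is almost surely not Lipschitz, since $\sum\nu^{1-2H}\xi_\nu^2=\infty$.

**Theorem 1.** *For the signal (3), almost surely, the following hold for every $L>L^*$.*

1. *If $H>3/4$, there is $k_0$, depending on the signal and on $L$, such that for $k\ge k_0$ every solution satisfies $e_\sigma(t)=O(e^{-kt/4})$.*
2. *If $H<3/4$, then for every $k>0$ there are solutions with arbitrarily small initial errors for which $e_\sigma$ does not tend to zero. Moreover,*
$$\mathcal E(k,L)=k^{-3/(3-4H)+o(1)}\qquad(k\to\infty).$$
3. *If $H=3/4$, then $\mathcal E(k,L)=O(k^{-r})$ as $k\to\infty$, for every $r>0$.*

The following heuristic motivates the proof. An error oscillation of period about $h$ receives a random relative kick of size $h^H$ per cycle. Its phase is lost after $N$ cycles, where $N^{3/2}h^H\approx1$. A solution that has a favorable phase in every such stretch gains $N^{-2}=h^{4H/3}$ per cycle, while damping removes about $kh$.

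The proof occupies the rest of this section. It starts with a deterministic bound.

**Lemma 1.** *Suppose $\|w\|\le M<L$ and $|w(t)-w(s)|\le B|t-s|^\beta$, where $B>0$ and $0<\beta<1$. For all large $k$, every solution of (2) satisfies*
$$\limsup_{t\to\infty}\,(|y|+|x|^{1/2})\le Ck^{-1/(1-\beta)},$$
*where $C$ depends only on $M,L,B,\beta$.*

*Proof.* Choose $r$ with $Br^{\beta-1}=k(L-M)/8$, and put $b(t)=r^{-1}\int_t^{t+r}w$. Then $|\dot b|\le k(L-M)/8$ and $|w-b|\le d:=Br^\beta$. For large $k$ we have $d\le(L-M)/4$. Put
$$U=L|x|-bx\ge(L-M)|x|,\qquad W=\tfrac12y^2+\tfrac12(y+kx)^2+2U.$$
Almost everywhere,
$$\dot W=-k(y^2+U)+(w-b)(2y+kx)-2\dot bx\le-\tfrac k2(y^2+U)+2d^2/k.$$
Thus $\dot W\le-d^2/k$ unless $y^2+U\le6d^2/k^2$, and in that case $W\le Cd^2/k^2$. So eventually $W\le Cd^2/k^2$. Finally, $d/k$ is a constant times $k^{-1/(1-\beta)}$. ∎

### B. Error Dynamics on a Short Window

Fix rational numbers $0<M<L_0<L_1$. It suffices to prove Theorem 1 on the event $L^*<M$ and for all $L\in[L_0,L_1]$. From now on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $H,\gamma,M,L_0,L_1$, unless indicated.

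The scale $h$ runs through the numbers $2^{-j}$. Put
$$N=h^{-2H/3},\qquad\delta=(1-H)/4.$$
Let $\nu_0$ be the largest power of two not exceeding $h^{-1}N^{-1/2}$, so that $\nu_0^{-H}\le2N^{-1-2\delta}$. Write $w=b+u$, where $b$ contains the frequencies up to $\nu_0$. By (4) and Bernstein's inequality, almost surely for all small $h$,
$$\|b\|\le M,\qquad h\|\dot b\|\le N^{-3/2},\qquad h^2\|\ddot b\|\le N^{-2-\delta},\tag{5}$$
$$\|u\|\le N^{-1-\delta}.\tag{6}$$

For $(x,y)\ne0$ define
$$v=(y^2+2L|x|-2bx)^{1/2},\qquad P=\frac{v}{(L^2-b^2)^{1/3}},\qquad\chi=\frac{\pi(L+b)}{2L}.$$
At each time, $\{P\le r\}$ is a convex neighborhood of the origin of area $\frac43Lr^3$. Define a continuous angle modulo $2\pi$ by
$$\varphi=-\chi y/v\quad(x\ge0),\qquad\varphi=\pi+(\pi-\chi)y/v\quad(x\le0).$$
The upward zeros of $x$ are the times at which $\varphi+\chi\in2\pi\mathbb Z$.

The ratio $g=y/v$ is a triangular wave in $\varphi$. We have $g/v=G/P$, where
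$$G(\varphi,b)=-\sum_{m\ge1}G_m(b)\sin m\varphi,\qquad G_m=\frac{2\sin m\chi}{m^2\chi(\pi-\chi)(L^2-b^2)^{1/3}}.$$
In particular, $|G_m|\le C/m^2$, $|G_m'|\le C/m$ and $G_1\ge c$.

Since $v\dot v=-ky^2+uy-\dot bx$, differentiation gives
$$\frac d{dt}\ln P=-kg^2+\frac{uG}{P}+\dot b\,q,\qquad q=\frac{2b}{3(L^2-b^2)}-\frac x{v^2},\tag{7}$$
$$\dot\varphi=\frac{\rho(b)}P+O\Big(k+\frac{|u|}P+|\dot b|\Big),\qquad\rho(b)=\frac{\pi}{2L}(L^2-b^2)^{2/3}.\tag{8}$$
Let $\rho_0>0$ be the minimum of $\rho$ over $|b|\le M$ and $L\in[L_0,L_1]$.

On $\pm x\ge0$ we have $x/v^2=\pm(1-g^2)/(2(L\mp b))$, and these half-planes occupy the fractions $(L\pm b)/(2L)$ of the angle. It follows that $g^2-\frac13$ and $q$ are Lipschitz functions of $(\varphi,b)$ with zero mean in $\varphi$.

For a starting time $s$ and a frequency $\lambda\in[1/(2h),1/h]$, put $\Theta(t)=\int_s^t\rho(b(r))\,dr$. Resonance with a function $f$ is measured by the seminorm
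$$[f]_{s,\lambda}=\frac Nh\sum_{1\le m\le N}\frac1m\ \max_{s\le t\le s+Nh}\Big|\int_s^tf\,e^{\mathrm im\lambda\Theta}\,dr\Big|.\tag{9}$$
On a window $[s,s+nh]$, with $n$ real, we use the variables
$$\tau=\frac{t-s}{nh},\qquad p=n\ln(\lambda P),\qquad\theta=\varphi-\lambda\Theta.$$

**Lemma 2.** *Assume (5) and (6). Let $1\le R\le n\le N$ and $khn^2\le1$, and put $\varepsilon=1/n+N^{-\delta}$. Let $\psi$ be continuous with $\|\psi\|\le N^{-1-\delta}$. If a solution has $|p|\le R$ on $[\tau_0,\tau_1]\subset[0,1]$, then on this interval*
$$d\theta/d\tau=-h\lambda\rho(b(s))\,p+O_R(\varepsilon),\tag{10}$$
*and*
$$p(\tau_1)-p(\tau_0)=-\tfrac13khn^2(\tau_1-\tau_0)+\Gamma(\psi)+O_R\Big(\varepsilon+\frac nN[u-\psi]_{s,\lambda}\Big).\tag{11}$$
*Here $\Gamma(f)=n\lambda\int fG(\varphi,b)\,dt$, taken over the corresponding time interval.*

*Proof.* On this interval $P$ is comparable to $h$. Also $nkh\le1/n$, and the variation of $b$ on the window is at most $N^{-1/2}$. Thus (10) follows from (8) and $1/P=\lambda e^{-p/n}$.

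Let $Q$ be $g^2-\frac13$ or $q$, and let $\hat Q=\int_0^\varphi Q$, which is periodic in $\varphi$. By (7) and (8),
$$\frac d{dt}\frac{P\hat Q}{\rho}=Q+O(kh+|u|+h|\dot b|)=Q+O(1/n).$$
Integrating, by parts in the second case, gives
$$nk\int(g^2-\tfrac13)\,dt=O(nkh),\qquad n\int\dot b\,q\,dt=O(nh\|\dot b\|+n^2h^2\|\ddot b\|).$$
Both are $O(\varepsilon)$. Moreover, $n\int uG/P\,dt=\Gamma(u)+O_R(n\|u\|)$.

By (7), it remains to bound $\Gamma(u-\psi)$. The harmonics $m>N$ of $G$ contribute $O(n^2\|u-\psi\|/N)=O(N^{-\delta})$. For $m\le N$, write
$$G_me^{\mathrm im\varphi}=(G_me^{\mathrm im\theta})\,e^{\mathrm im\lambda\Theta}.$$
By (10), the first factor has supremum and total variation $O_R(1/m)$. Integration by parts bounds the sum of these harmonics by $O_R((n/N)[u-\psi]_{s,\lambda})$. ∎

### C. Estimates for the Random Signal

We first define a forcing that moves $p$ by a prescribed amount. Put $A=3+12\pi/\rho_0$. Fix a smooth function $p_+:[0,1]\to[-A,A]$ equal to $-A$ on $[0,\frac13]$ and to $A$ on $[\frac23,1]$. Let $p_*$ be either $p_+$ or $-p_+$, and put
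$$\theta_*(\tau)=-\rho(b(s))\int_0^\tau p_*.$$
For $0<\kappa<1$ and $n=\kappa N$, define
$$\psi_s(t)=-\frac{2p_*'(\tau)}{n^2G_1(b(s))}\sin\big(\Theta(t)/h+\theta_*(\tau)\big)\tag{12}$$
on $[s,s+nh]$, and $\psi_s=0$ elsewhere.

**Lemma 3.** *There is a constant $C_1$, independent of $\kappa$, with the following property. Fix $\kappa\in(0,1)$ and $\eta\in(0,\delta)$. Almost surely on $\{L^*<M\}$, for all small $h$ and all $L\in[L_0,L_1]$:*

*(a) $[u]_{s,\lambda}\le\ln N$ for all $s$ and $\lambda$.*

*(b) For either choice of $p_*$, every interval of length $N^{1+\eta}h$ contains an interval $[s,s+Nh]$ with $[u-\psi_s]_{s,1/h}\le C_1$.*

In case (b), we call $[s,s+nh]$ a *good window*.

*Proof.* Condition on a $b$ satisfying (5), and fix $L$. For small $h$, the process $u$ is centered Gaussian and independent of $b$. For $f=\sum_{\nu>\nu_0}(f_\nu\cos\nu t+f'_\nu\sin\nu t)$, the Cameron–Martin norm is given by
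$$|f|_*^2=\gamma^{-2}\sum\nu^{2H+1}(f_\nu^2+f_\nu'^2).$$
The standard deviation of a linear functional of $u$ is its norm dual to $|\cdot|_*$. We use three standard facts [13].

- *Dudley's bound.* A centered Gaussian process $Z$ that vanishes at one point satisfies $\mathbb E\sup|Z|\le C\int_0^\infty\sqrt{\ln\mathcal N(r)}\,dr$. Here $\mathcal N(r)$ is its covering number in the $L^2$ metric.
- *Concentration.* If $|S(u+f)-S(u)|\le\Lambda|f|_*$, then $\mathbb P(|S-\mathbb ES|\ge r)\le2e^{-r^2/(2\Lambda^2)}$.
- *The shift inequality.* For a symmetric Borel set $D$, $\mathbb P(u-f\in D)\ge e^{-|f|_*^2/2}\,\mathbb P(u\in D)$.

*Mean and Lipschitz constant.* Fix $m\le N$ and put $\mu=m\lambda$. Split $f=f^{(1)}+f^{(2)}$, where $f^{(1)}$ contains the frequencies up to $\rho_0\mu/2$. For $|\nu|\le\rho_0\mu/2$ and any interval $J\subset[s,s+Nh]$, integration by parts gives
$$\Big|\int_Je^{\mathrm i(\mu\Theta+\nu t)}dt\Big|\le C\min\{1/\mu,|J|\}.$$
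The absolute values of the Fourier coefficients of $f$ sum to at most $C\nu_0^{-H}|f|_*$. Hence
$$\frac Nh\Big|\int_Jf^{(1)}e^{\mathrm i\mu\Theta}\Big|\le CN^{-2\delta}\min\{1/m,|J|/h\}\,|f|_*.\tag{13}$$
Next, $\|f^{(2)}\|_{L^2(0,2\pi)}\le C\mu^{-H-1/2}|f|_*$. Since $h^H=N^{-3/2}$, the Cauchy–Schwarz inequality gives, for any measurable set $J$ within one period,
$$\frac Nh\int_J|f^{(2)}|\le Cm^{-1/2}\Big(\frac{|J|}{Nh}\Big)^{1/2}|f|_*.\tag{14}$$

Apply Dudley's bound to the real and imaginary parts of $t\mapsto\frac Nh\int_s^tu^{(j)}e^{\mathrm i\mu\Theta}$. By (13), the expected maximum for $j=1$ is at most $Cm^{-1}N^{-2\delta}\sqrt{\ln N}$. By (14), for $j=2$ it is at most $Cm^{-1/2}$. Summing with the weights $1/m$ gives
$$\mathbb E[u]_{s,\lambda}\le C_0\tag{15}$$
for a constant $C_0$. For $K\le N^\delta$ and $s_i=s+iNh$, (13) and (14) also give
$$\sum_{i=0}^{K-1}[f]_{s_i,\lambda}\le C(KN^{-2\delta}+\sqrt K)|f|_*\le C\sqrt K\,|f|_*.\tag{16}$$
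Here we used $KNh<2\pi$, which holds for small $h$. Concentration with $K=1$ yields
$$\mathbb P([u]_{s,\lambda}>\tfrac12\ln N)\le2e^{-c\ln^2N}.\tag{17}$$

*Good windows.* Take $\lambda=1/h$. Extend $\psi_s$ with period $2\pi$, and split it at frequency $\nu_0$ into $\psi^{\rm lo}+\psi^{\rm hi}$. For $j=0,1,2$, the $j$th derivative of $\psi_s$ has $L^2$ norm at most $Cn^{-2}(nh)^{1/2}h^{-j}$. Interpolation gives
$$|\psi^{\rm hi}|_*\le Cn^{-3/2}h^{-H}=C\kappa^{-3/2}.$$
Since $h\nu_0\le N^{-1/2}$, integration by parts bounds each Fourier coefficient of $\psi^{\rm lo}$ by $Chn^{-2}$. Thus $\|\psi^{\rm lo}\|\le Cn^{-2}N^{-1/2}$, and for small $h$,
$$[\psi^{\rm lo}]_{s,\lambda}\le C\kappa^{-2}N^{-1/2}\ln N\le1.$$
By (15), Markov's inequality and the shift inequality,
$$\mathbb P([u-\psi_s]_{s,\lambda}\le2C_0+1)\ge c_\kappa:=\tfrac12e^{-C\kappa^{-3}}.$$

Take $K=\lfloor N^\eta/2\rfloor$ and
$$S=\sum_{i=0}^{K-1}\max\{0,\ 2C_0+2-[u-\psi_{s_i}]_{s_i,\lambda}\}.$$
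Then $\mathbb ES\ge c_\kappa K$. By (16) and concentration,
$$\mathbb P(S=0)\le2e^{-cc_\kappa^2K}.\tag{18}$$
If $S>0$, one of the $K$ seminorms is below $2C_0+2$.

*Uniformity.* The bounds (17) and (18) are eventually smaller than every power of $h$. The seminorms involved are $2\pi$-periodic in $s$. Under (5) and (6), they are Lipschitz in $(s,\lambda,L)$ with constant at most a fixed power of $1/h$. So a grid with polynomially many points approximates all of them within $1$. A union bound over this grid and the Borel–Cantelli lemma prove (a) and (b), with $C_1=2C_0+3$. ∎

### D. Convergence and Upper Bounds

Let $\hat P$ be defined like $P$, with $w$ in place of $b$. It does not depend on $h$, it is comparable to $|y|+|x|^{1/2}$, and $|\ln(\hat P/P)|\le C\|u\|$.

Fix a rational $\eta\in(0,\delta)$. At a time $s$ with $0<\hat P(s)<1$, choose $h$ with $h\le\hat P(s)<2h$. Put $\lambda=1/\hat P(s)$ and $n=(kh)^{-1/2}$. Suppose that
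$$n_0\le n\le N^{1-\eta},\tag{19}$$
where $n_0$ is a large number that depends on the signal and $\eta$ but not on $k$. This forces $h$ to be small.

Apply Lemma 2 with $\psi=0$ and $R=1$. We have $p(0)=O(N^{-\delta})$. By Lemma 3(a), the remainder in (11) is $O(1/n+N^{-\eta}\ln N)$. For large $n_0$, therefore, $|p|$ cannot reach $1$ in the window, and
$$\Big|n\ln\frac{\hat P(s+nh\tau)}{\hat P(s)}+\frac\tau3\Big|\le\frac1{12}\qquad(0\le\tau\le1).\tag{20}$$
Since $1/n=k\cdot nh$, the decrease of $\ln\hat P$ across the window is between $k/4$ and $5k/12$ times its length. Inside the window, $\hat P\le2\hat P(s)$.

This step can be repeated as long as (19) holds. The windows cannot accumulate at a finite time, because the bounded rate of decrease keeps their lengths $\sqrt{h/k}$ bounded below on bounded time intervals.

By Lemma 1 with $\beta=H/2$, if $k$ is large then every solution eventually stays in $\hat P\le1/(kn_0^2)$. From then on, the first inequality in (19) holds and $|e_\sigma|\le C\hat P$. The second inequality in (19) is equivalent to
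$$kh^{\zeta}\ge1,\qquad\zeta=1-\tfrac43H(1-\eta).$$

If $H>3/4$, choose $\eta$ so that $\zeta<0$. Then (19) holds at every late time with $\hat P>0$. Either $\hat P$ is eventually zero, or repetition of (20) gives $\hat P(t)=O(e^{-kt/4})$, with a constant depending on the solution. This proves part 1.

If $H\le3/4$, then $\zeta>0$. Put $h_*=k^{-1/\zeta}$. From any late time $s$ with $\hat P(s)\ge2h_*$, repetition of (20) brings $\hat P$ below $2h_*$ without exceeding $2\hat P(s)$. Applying this again at the times when $\hat P=2h_*$ shows that eventually $\hat P\le4h_*$. Hence $\mathcal E(k,L)\le Ck^{-1/\zeta}$ for large $k$. Letting $\eta\to0$ proves part 3 and the upper bound in part 2.

### E. Nonconvergent Solutions

Let $H<3/4$. Fix a rational $\eta\in(0,\delta)$ such that $\zeta'=1-\frac43H(1+\eta)$ is positive. Assume
$$kh\le N^{-2-2\eta},\quad\text{that is,}\quad kh^{\zeta'}\le1.\tag{21}$$
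We show that, for all small $h$ and all $k$ satisfying (21), some solution has initial errors $O(h)$ and
$$\limsup_{t\to\infty}|e_\sigma(t)|\ge ch.\tag{22}$$
All terms $o(1)$ below refer to $h\to0$ and are uniform in such $k$.

*Step 1: A monotone recurrence for the switching times.* An *excursion* is a piece of a solution between consecutive zeros of $x$. On an excursion of sign $(-1)^j$, the function $z=|x|$ satisfies
$$\ddot z+k\dot z=-f_j,\qquad f_j=L-(-1)^jw\in[L-M,L+M].$$
For any $s<t$, this equation has a unique solution vanishing at $s$ and $t$. It is positive in between, because $e^{kr}\dot z(r)$ is strictly decreasing. Its speeds at $s$ and at $t$ are, respectively,
$$V_j^{\rm out}(s,t)=\int_s^t\frac{e^{kt}-e^{kr}}{e^{kt}-e^{ks}}f_j(r)\,dr,\qquad V_j^{\rm in}(s,t)=\int_s^t\frac{e^{kr}-e^{ks}}{e^{kt}-e^{ks}}f_j(r)\,dr.$$
For $t\le s$, define both to be $t-s$. Both functions are then continuous and have the sign of $t-s$. The first increases in $t$, and the second decreases in $s$.

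For a sequence $(t_j)$, put
$$F_j=V^{\rm in}_{j-1}(t_{j-1},t_j)-V^{\rm out}_j(t_j,t_{j+1}).$$
Then $F_j$ decreases in both $t_{j-1}$ and $t_{j+1}$. An increasing sequence lists consecutive zeros of a solution, upward at even $j$, exactly when all $F_j$ vanish. Call a sequence *upper* if all $F_j\ge0$, and *lower* if all $F_j\le0$.

*Step 2: Solutions inside good windows.* Take $n=\kappa N$ and $\lambda=1/h$, so that $p=n\ln(P/h)$. In a good window, apply Lemma 2 with $\psi=\psi_s$ and $R=A+2$. By (12),
$$\Gamma(\psi_s)=\int_{\tau_0}^{\tau_1}\frac{2p_*'}{G_1(b(s))}\sin(\lambda\Theta+\theta_*)\sum_mG_m(b)\sin m(\lambda\Theta+\theta)\,d\tau.$$
Expand the products into cosines. The only term without a fast phase is $p_*'\cos(\theta-\theta_*)G_1(b)/G_1(b(s))$. Since $d(\lambda\Theta)/d\tau=n\rho(b)$, integration by parts bounds each other term with index $m$ by $C/(m^2n)$. Also $khn^2=o(1)$ by (21). Thus, while $|p|\le R$,
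$$\begin{aligned}d\theta/d\tau&=-\rho(b(s))p+o(1),\\ p(\tau_1)-p(\tau_0)&=\int_{\tau_0}^{\tau_1}p_*'\cos(\theta-\theta_*)\,d\tau+O(\kappa)+o(1).\end{aligned}\tag{23}$$

The pair $(\theta_*,p_*)$ solves (23) without the remainders. Since $C_1$ does not depend on $\kappa$, we can fix $\kappa$ so small that the following hold for all small $h$.

- The solution starting from $(\theta_*(0),p_*(0))$ has $|p-p_*|\le1$ throughout the window. This follows from Gronwall's inequality.
- A solution with $|p|\le1$ at either end of the window has $|p|\le2$ on the adjacent third of the window. This holds because $p_*'=0$ there.

By Lemma 3(b), choose good windows $I_1,I_2,\dots$, the first before time $-1$, separated by gaps of length between $N^{1+\eta}h$ and $3N^{1+\eta}h$. Let $Y_i$ be the solution on $I_i$ described in the first item.

*Step 3: Solutions across the gaps.* Let $[t',t'']$ be the gap after $I_i$. We claim that some solution $X_i$ has
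$$P(t')=h,\qquad P(t'')=he^{-k(t''-t')/3}.\tag{24}$$

Multiply the force $w-L\,\mathrm{sgn}\,x$ in (2) by a smooth function of $x$ with values in $[0,1]$ that vanishes near $0$ and equals $1$ for $|x|\ge\epsilon$. The resulting flow from $t'$ to $t''$ fixes the origin and multiplies areas by $e^{-k(t''-t')}$. The image of $\{P(t')\le h\}$ and the set $\{P(t'')\le he^{-k(t''-t')/3}\}$ are therefore closed Jordan domains of equal area with a common interior point. Their boundaries must meet, which gives a solution of the modified equation satisfying (24).

Let $\epsilon\to0$ and use the Arzelà–Ascoli theorem. The modified force always lies in $[w-L,w+L]$, so the limit is a Filippov solution of (2). This proves the claim.

By (21) and (24), $X_i$ has $|p|\le N^{-\eta}$ at both ends of the gap. By (7), $|d\ln P/dt|\le CN^{-1-\delta}/h$ while $h/2\le P\le2h$. Since $\eta<\delta$, these bounds on $P$ hold throughout the gap. Continue $X_i$ over the last third of $I_i$ and the first third of $I_{i+1}$. By Step 2, it has $|p|\le2$ there.

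All the $X_i$ and $Y_i$ now satisfy $h/2\le P\le2h$. By (8), their excursions have lengths in $[c_2h,C_2h]$ for some constants $c_2,C_2>0$.

*Step 4: Splicing.* Consecutive members of the chain $Y_1,X_1,Y_2,X_2,\dots$ overlap on a third of a good window. There their values of $p$ differ by at least $A-3$. By (23), their angles separate at a rate of at least $12\pi-o(1)$ in $\tau$. If $p_*=p_+$, each member rotates faster than its predecessor. If $p_*=-p_+$, each rotates more slowly.

In one overlap, let $r_0<\dots<r_{2l}$ be the zeros of the slower solution from its first upward zero to its last. They span a $\tau$-interval of length $\frac13-o(1)$, on which the faster solution gains more than $2\pi$. The faster solution therefore has consecutive zeros $r'_0<\dots<r'_{2l}$ in $[r_0,r_{2l}]$, beginning with an upward one. For the first $j\ge0$ with $r'_{j+1}\le r_{j+1}$, we get
$$r_j\le r'_j<r'_{j+1}\le r_{j+1}.$$
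These are nested excursions of the same sign.

To pass from the slower solution to the faster one, use the sequence
$$\dots,r_{j-1},r_j,r'_{j+1},r'_{j+2},\dots$$
At each of $r_j$ and $r'_{j+1}$, one neighbor has been replaced by a time that is no later. So $F\ge0$ at these two points, and $F=0$ at the others. Likewise, the sequence $\dots,r'_j,r_{j+1},\dots$ passes from the faster solution to the slower one and has $F\le0$.

Splice once in every overlap. Different splices are separated by a gap or by the middle third of a window, so they do not interfere. The choice $p_*=p_+$ gives an infinite upper sequence, and $p_*=-p_+$ gives an infinite lower sequence. In both, every step lies in $[c_2h,C_2h]$.

*Step 5: A solution between the two sequences.* Take an upper sequence $(t_j^+)$ at scale $h$. Take a lower sequence $(t_j^-)$ at a scale $h'$, where $h'/h$ is a fixed power of two with $C_2h'\le c_2h$. Condition (21) also holds for $h'$, because $\zeta'>0$. Shift the indices by even numbers so that $-Ch\le t_0^-<t_0^+\le0$. Then $t_j^-<t_j^+$ for all $j\ge0$.

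Given $l$, fix $t_0=t_0^+$ and $t_{l+1}=t_{l+1}^+$, and consider $(F_1,\dots,F_l)$ on the box $\prod_{j=1}^l[t_j^-,t_j^+]$. By monotonicity, $F_j\le0$ on the face $t_j=t_j^-$ and $F_j\ge0$ on the face $t_j=t_j^+$. The Poincaré–Miranda theorem says that a continuous map with these signs on the faces has a zero in the box. Letting $l\to\infty$ along a diagonal subsequence gives a sequence with
$$t_j^-\le t_j\le t_j^+,\qquad F_j=0\qquad(j\ge1).$$

Since $F_j=0$, all its steps have the same sign. They are positive because $t_j\to\infty$. So $(t_j)$ is the sequence of zeros of a solution on $[t_0,\infty)$.

Since $t_j\ge t_0^-+jc_2h'$, infinitely many steps exceed $c_2h'/2$. The kernel of $V^{\rm out}$ is concave in $r$, so at the start of each such step,
$$|e_\sigma(t_j)|=|y(t_j)|\ge\tfrac12(L-M)(t_{j+1}-t_j)\ge ch.$$
This proves (22). Also $|t_0|\le Ch$ and $|y(t_0)|\le(L+M)C_2h$. Since $d|y|/dt\le L+M$, the errors $x(0)$ and $e_\sigma(0)$ are $O(h)$.

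For fixed $k$, condition (21) holds for all small $h$, which proves the first assertion of part 2. For large $k$, the largest $h$ allowed by (21) gives $\mathcal E(k,L)\ge ck^{-1/\zeta'}$. Letting $\eta\to0$ gives the lower bound in part 2, and Theorem 1 follows. ∎

## III. Comparisons

In this section Theorem 1 is compared analytically with the worst case and with the two differentiators considered in [4]. One may take $a_0=2\sin t+3\cos3t$, the test signal of [4]. The threshold is the same for every $\gamma>0$, however small.

### A. SD on the Worst Hölder Signal

Let $x$ be the $4\ell$-periodic solution of $\ddot x=-L\,\mathrm{sgn}\,x$ with $\|\dot x\|=L\ell$, and put $a(t)=k\int_0^tx$. Then $\ddot a=k\dot x$, so $x$ solves (2), and $|e_\sigma|=L\ell$ at each of its zeros. Here $\|\ddot a\|=kL\ell$, and the $\beta$-Hölder constant of $\ddot a$ is at most $kL(2\ell)^{1-\beta}$.

For large $k$, the choice $2\ell=(B/(kL))^{1/(1-\beta)}$ puts this signal in the class of Lemma 1. The worst error over that class therefore has exact order $k^{-1/(1-\beta)}$. Unlike (3), this signal depends on the gains. For $H<3/4$, Theorem 1 says that the random signal has the same error exponent as the worst case with $\beta=4H/3$.

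### B. HGO

For the observer
$$\dot z_0=z_1+2k(a-z_0),\qquad\dot z_1=k^2(a-z_0),$$
the impulse response from $\ddot a$ to $\dot a-z_1$ is $(1+kt)e^{-kt}$. It has mass $2/k$ and concentrates at zero. The steady-state error on (3) is thus $(2+o(1))L^*/k$ for every $H$. For large $k$, the SD is more accurate than this observer even when it does not converge.

### C. HOSM Differentiator

With suitable gains chosen from a bound on $L^*$, the first-order HOSM differentiator is exact in finite time [2]. This holds for every $H$ in (3). The obstruction below $H=3/4$ therefore comes from the structure (1).

## IV. Conclusion

For the periodic Gaussian signals (3) and any $L>L^*$, the SD can almost surely be tuned to converge from all initial states if $H>3/4$, and cannot if $H<3/4$. In the second case, its worst steady-state error decreases as $k^{-3/(3-4H)+o(1)}$.

The failing initial states depend on the signal and the gains. It is not shown that they have positive measure or that they include $\alpha(0)=\sigma(0)=0$. At $H=3/4$ the error decreases faster than every power of $k$, but whether it vanishes for a finite $k$ remains open.
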